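\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nf}{\mathsf{f}}
\newcommand{\nng}{\mathsf{g}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\sq}{sq}

\title{Natural Proofs for ReLU Networks and\\ a Tight Barrier at Every Depth}
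\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known barriers to depth separation in neural networks are obtained by reduction to Boolean circuits. The reductions lose layers and polynomial factors, so they do not tell us which lower bounds remain within reach. We define natural proofs directly for functions of real inputs, and determine their reach at every depth and in every fixed dimension. Consider approximating a trigonometric polynomial on $[0,1]^d$, with $L$ frequencies per coordinate, by a ReLU network of depth $k$. We give a natural proof of the width lower bound $\Omega(L^\beta)$, where $\beta=\frac{d}{(k-2)d+1}$, with no restriction on the weights. Assuming subexponential hardness of NTRU, we show that no natural proof achieves a larger exponent, even against networks with polynomially bounded weights. In particular, counting linear pieces is the optimal natural proof in dimension one, and from depth $3$ on, natural proofs cannot certify width $L$ in any dimension.
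\end{abstract}

\section{Introduction}

There are two ways to show that a function requires a large neural network. The first is to count parameters. This shows that most functions are hard (e.g., \citealp{yarotsky}), but it does not identify a hard function, and it hardly distinguishes between different constant depths. The second is to find a feature of the target that small networks cannot reproduce, such as many oscillations \citep{telgarsky} or a spread-out spectrum \citep{eldan,daniely}. Depth-separation results are proved in the second way.

Such features tend to be easy to check, and tend to hold for random functions. In circuit complexity, arguments with these two traits are called \emph{natural}, and \citet{razborov} showed that they fail against any class that contains pseudorandom functions. \citet{vardi} brought this obstacle to neural networks. They proved that, under regularity assumptions, a superpolynomial separation between depth $k\ge4$ and a larger constant depth yields a lower bound for threshold circuits of depth $k-2$. By \citet{krause}, this meets the natural-proof barrier when $k\geq6$.

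Vardi and Shamir also point out that real inputs allow arguments with no Boolean counterpart. Indeed, counting oscillations gives a polynomial lower bound at every constant depth. Their reduction rounds the input and increases the size polynomially, so it does not limit arguments of this strength, and it does not cover depth $3$. This suggests the following question:
\begin{quote}
\emph{If a natural proof may exploit the geometry of real inputs, exactly how large a lower bound can it give at each depth?}
\end{quote}
We answer it in every fixed dimension $d$. The analogue of a truth table will be a table of $L^d$ real numbers, interpolated by a trigonometric polynomial on $[0,1]^d$. Counting parameters shows that a random such function requires width $L^{d/2-o(1)}$ at any constant depth. We show that the exponent available to natural proofs at depth $k$ is
\begin{equation}\label{eq:beta}
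\beta=\beta(d,k)=\frac{d}{(k-2)d+1}~.
\end{equation}

\subsection*{Main Result 1: A Natural Lower Bound at Every Depth}

We give an efficiently checkable property of the table, satisfied by a random function with constant probability, which forces every approximating network of depth $k$ to have width $\Omega(L^\beta)$. The result is unconditional and allows arbitrary weights. For $d=1$ the exponent is $1/(k-1)$, as obtained by counting linear pieces. For $k=2$ it is $d$, and the bound is tight up to a constant factor.

\subsection*{Main Result 2: A Matching Barrier}

Under the decisional NTRU assumption with subexponential parameters, every natural property is satisfied by some function that a depth-$k$ network of width $L^{\beta+\eta}$ approximates, for any $\eta>0$. The weights of this network are polynomially bounded. Thus the exponent in Eq.~\ref{eq:beta} is optimal for every $d$ and $k$.

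The formula exhibits a sharp change between depths $2$ and $3$. At depth $2$, natural proofs establish the full curse of dimensionality $L^d$. At depth $3$ they stop at $L^{d/(d+1)}$, and at depth $k\ge3$ they stay below $L^{1/(k-2)}$ however large the dimension is.

\subsection*{Related Work}

\textbf{Lower bounds and barriers for neural networks.}
\citet{vrps} give further barriers by reduction to open problems in circuit complexity. \citet{safran} proves an exponential hierarchy between all adjacent depths, using distributions supported at exponential distance from the origin. His proof, following \citet{srv}, restricts the network to cubes on which its first layer is affine. Our Lemma~\ref{lem:cells} is an elementary instance of the same principle. At depth $2$, \citet{maiorov} obtained sharp bounds for sums of arbitrary ridge functions by a counting argument. The link between ReLU neurons and the Radon transform that we use appears in \citet{ongie}.

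\textbf{Shallow pseudorandom functions.}
Constructions and candidates of small depth appear in \citet{krause,bpr,boneh}. \citet{cgkm} transfer Boolean hardness to networks with Gaussian inputs, in order to prove hardness of learning. \citet{qian} obtains pseudorandomness in $\mathrm{TC}^0$ from worst-case lattice assumptions, and gives a two-hidden-layer ReLU representation of a keyed function on integer inputs. For Boolean circuits, barriers that come close to the known lower bounds were shown by \citet{fan} and \citet{loff}. We are not aware of an earlier result of this kind for networks with real inputs.

\textbf{Sources of our techniques.}
Our pseudorandom function is the rounded ring product of \citet{bpr}, with binary exponents replaced by larger ones. Evaluating such products through discrete logarithms is also their idea. Their security proof does not cover repeated factors, and ours is modeled on the D\'ej\`a Q technique of \citet{chase} for bilinear groups. Writing a Gaussian field as a sum of independent ridge processes is the turning bands method of \citet{matheron}.

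Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the formal statements. Section~\ref{sec:ideas} outlines the arguments, which are carried out in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
The dimension $d\ge1$ and the depth $k\ge2$ are constants, and $L$ is an odd integer that tends to infinity. We write $e(t)=e^{2\pi it}$. The norm $\|\cdot\|$ of a function is its $L_2$ norm, which on $[0,1]^d$ is taken with respect to the uniform distribution. Integer parts $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ of vectors are taken coordinatewise.

\textbf{Neural networks.}
A network of depth $k$ has $k-1$ hidden layers with activation $[t]_+=\max(t,0)$, followed by a linear output. Its width is the size of its largest hidden layer. Bounds on weights also apply to biases.

\textbf{Tables and random functions.}
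Let $\cT_L$ be the space of real trigonometric polynomials on $[0,1]^d$ whose frequencies are integer vectors in $(-L/2,L/2)^d$. The \emph{table} of $f\in\cT_L$ lists its values on $\{0,\frac1L,\dots,\frac{L-1}L\}^d$. Every table belongs to exactly one $f$, and $\|f\|^2$ is the mean of the squared entries. The \emph{random function} $Z_L\in\cT_L$ has independent standard Gaussian entries. If $\Pi$ is the orthogonal projection onto $\cT_L$, then for every $g\in L_2([0,1]^d)$,
\begin{equation}\label{eq:white}
\E\langle Z_L,g\rangle^2=L^{-d}\|\Pi g\|^2~.
\end{equation}
For an integer $\lambda$, the \emph{$\lambda$-rounded table} is obtained by clipping each entry to $[-2^\lambda,2^\lambda]$ and rounding it down to a multiple of $2^{-\lambda}$.

\textbf{Natural proofs.}
A sequence of sets $\cP_L\subseteq\cT_L$ is a \emph{natural property} if it satisfies two conditions.
\begin{itemize}
\item \emph{Constructivity:} for some $\lambda=\poly(\log L)$, a Boolean circuit of size $2^\lambda$ decides whether $f\in\cP_L$ from the $\lambda$-rounded table of $f$. We may assume that $\lambda\ge\log_2L$.
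\item \emph{Largeness:} there is $p_0>0$ such that $\Pr(Z_L\in\cP_L)\ge p_0$ for all large $L$.
\end{itemize}
A \emph{natural proof} of a lower bound is a natural property all of whose members obey that bound.

\textbf{The NTRU assumption.}
Two random strings are \emph{$\lambda$-indistinguishable} if every circuit of size $2^\lambda$ accepts them with probabilities that differ by at most $2^{-\lambda}$. This covers randomized circuits too, by fixing their coins. For a power of two $K$, let $\cR=\Z[X]/(X^K+1)$. This is an integral domain, and the $\ell_1$ norm $\|\cdot\|_1$ of the coefficient vector is submultiplicative on it.

\begin{assumption}\label{ass:ntru}
There is $\alpha\in(0,1)$ such that the following holds for every large power of two $K$. There are an integer $q_0\in[2^{K^\alpha},2^K]$ and a distribution on pairs $\nf,\nng\in\cR$, with $\|\nf\|_1,\|\nng\|_1\le K^{1/\alpha}$ and $\nf$ invertible modulo $2q_0$, such that $\nng/\nf \bmod q_0$ is $K^\alpha$-indistinguishable from a uniform element of $\cR/q_0\cR$.
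\end{assumption}

This is the decisional form of NTRU \citep{ntru}, in the large-modulus regime used by \citet{ltv}, with subexponential security. We need it for just one choice of modulus and key distribution. The attacks on this regime \citep{abd,kirchner} take time exponential in roughly $K/\log^2q_0$, which is consistent with the assumption for small $\alpha$.

\section{Results}\label{sec:results}

\subsection{A natural lower bound}

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $k\ge2$ there are $c,\epsilon>0$ and a natural property $\cP$, decided by circuits of size $\poly(L)$, such that the following holds for all large $L$. If $f\in\cP_L$, and $N$ is a network of depth $k$, width at most $cL^{\beta(d,k)}$ and arbitrary weights, then $\|N-f\|>\epsilon$.
\end{theorem}

\subsection{A matching barrier}

\begin{theorem}\label{thm:barrier}
Suppose that Assumption~\ref{ass:ntru} holds. Let $d\ge1$, $k\ge3$ and $\epsilon,\eta>0$, and let $\cP$ be any natural property. For all large $L$ there are $f\in\cP_L$ and a network $N$ of depth $k$, width at most $L^{\beta(d,k)+\eta}$ and $\poly(L)$-bounded weights, such that $\|N-f\|\le\epsilon$.
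\end{theorem}

\begin{remark}[Depth $2$]
For $k=2$ the same conclusion holds unconditionally, with width $O(L^d)$. It suffices to take $M=1$ in Lemma~\ref{lem:bands} and to replace $\kappa$ by a piecewise-linear interpolant.
\end{remark}

\begin{remark}[Comparison with counting]
The networks of depth $k$, width $n$ and $\poly(L)$-bounded weights have a $\frac14$-cover of size $\exp(O(n^2\log L))$. A ball of radius $\frac12$ contains $Z_L$ with probability $\exp(-\Omega(L^d))$. Hence such networks need width $L^{d/2-o(1)}$ to approximate $Z_L$. By Theorem~\ref{thm:barrier}, natural proofs miss this bound by a power of $L$ whenever $(k-2)d>1$.
\end{remark}

\begin{remark}[Depth separation]
Apply Theorem~\ref{thm:barrier} at depth $k+1$ to the property that Theorem~\ref{thm:lower} gives for depth $k$. We obtain functions that require width $\Omega(L^{\beta(d,k)})$ at depth $k$, while width $L^{\beta(d,k+1)+\eta}$ suffices at depth $k+1$. Thus, under the assumption, natural proofs do separate all adjacent depths polynomially. Neither exponent can be improved for a separation that holds with a natural lower bound at each of the two depths.
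\end{remark}

\begin{remark}[Scope]
The theorems concern fixed dimension and growing frequency, and largeness refers to Gaussian tables. They do not decide whether depths $3$ and $4$ can be separated superpolynomially as $d\to\infty$. Like any natural-proof barrier, Theorem~\ref{thm:barrier} does not apply to arguments that rely on a feature which random functions lack.
\end{remark}

\section{Proof ideas}\label{sec:ideas}

Both proofs rest on the same picture of a network of width $n$. Each of the first $k-2$ layers refines the scale by a factor of $n$, which leaves cubes of side about $n^{-(k-2)}$. Such a cube contains $m^d$ table entries, where $m=L/n^{k-2}$, and the last hidden layer spends one neuron on each entry. The equation $n=m^d$ gives $n=L^\beta$.

\subsection{The lower bound}

On most cubes the network has depth $2$. We thus need an efficient certificate that $m^d$ random values require $\Omega(m^d)$ neurons. We look for a test function that correlates with $f$ and is orthogonal to every neuron. Since the weights are unbounded, the orthogonality must be exact.

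Using the range theorem for the Radon transform, we associate a test function with every polynomial $\sigma$ of degree $O(m)$ on the space of hyperplanes. It is orthogonal to a neuron whenever $\sigma$ vanishes at the hyperplane of that neuron. The target $f$ determines a polynomial that correlates best with it, and our property says that this polynomial is neither small nor concentrated. We then multiply it by a polynomial that vanishes at the $n$ given hyperplanes and is close to $1$ on average. This is possible as long as $n\ll m^d$.

\subsection{The barrier}

We first show that, on each cube, $Z_L$ is close to a sum of $O(m^d)$ thin ridges with independent random signs. We then replace the signs by pseudorandom ones, which a natural property cannot notice.

The difficulty is that no layer is available for computing the signs. Layer $k-2$ is still locating the cube, and layer $k-1$ already has to draw the ridges. We use signs of the form $(-1)^{\lfloor2T(\by)\rfloor}$, where $\by$ consists of a constant number of digits in a large base, and $T$ is a short sum of characters $e(\bth\cdot\by)$. A character of the digits has a small Fourier $\ell_1$ norm as a function of the real input. Hence layer $k-2$ can approximate $T$ without first extracting the last digits. Layer $k-1$ then uses $T$ to shift the phase of a wave packet, which amounts to multiplying a ridge by the sign. The cost is exponential in the number of digits, and this is why we need a pseudorandom function with large exponents.

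\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, constants depend only on $d$ and $k$.

\begin{lemma}\label{lem:cells}
Let $N$ have depth $k$ and width $n$, let $H\ge1$ be an integer, and split $[0,1]^d$ into equal cubes of side $H^{-(k-2)}$. On all but a $(k-2)dn/H$ fraction of the cubes, $N$ agrees with a depth-$2$ network of width $n$.
\end{lemma}
\begin{proof}
Split a cube into $H^d$ equal subcubes. An affine function changes sign in at most $dH^{d-1}$ of them. Indeed, by symmetry we may assume that its coefficients are nonnegative. It then changes sign in at most one subcube of each chain in direction $(1,\dots,1)$, and there are at most $dH^{d-1}$ such chains.

Now suppose that the outputs of layer $j-1$ are affine on a cube. Then the outputs of layer $j$ are affine on all but a $dn/H$ fraction of its subcubes. Apply this for $j=1,\dots,k-2$.
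\end{proof}

Give $\mathcal X=\mathbb S^{d-1}\times(\R/2\pi\Z)$ the uniform probability measure. We think of a point $p=(\bw,\theta)$ as the hyperplane $\bw\cdot\bx=\cos\theta$. Let $V_r$ be the real span of the products of a polynomial in $\bw$ and a trigonometric polynomial in $\theta$, each of degree at most $r$. Then $\dim V_r=\Theta(r^d)$ and $V_rV_{r'}\subseteq V_{r+r'}$. Since $V_r$ is invariant under a transitive group of measure-preserving maps, every orthonormal basis $(v_i)$ satisfies
\begin{equation}\label{eq:diag}
\sum_iv_i(p)^2=\dim V_r\qquad\text{for all }p\in\mathcal X~.
\end{equation}
The maps $(\bw,\theta)\mapsto(\bw,-\theta)$ and $(\bw,\theta)\mapsto(-\bw,\theta+\pi)$ generate a group of order $4$. Let $U_r\subseteq V_r$ consist of the invariant functions. Each $\sigma\in U_r$ is a polynomial $\sigma(\bw,t)$ in $\bw$ and $t=\cos\theta$, of degree at most $r$ in each, with $\sigma(-\bw,-t)=\sigma(\bw,t)$.

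\begin{lemma}\label{lem:vanish}
For any $n$ points of $\mathcal X$ there is $\varphi\in U_{2r}$ that vanishes at all of them, such that $0\le\varphi\le1$ and $\E_p(1-\varphi(p))\le4n/\dim V_r$.
\end{lemma}
\begin{proof}
The functions in $V_r$ that vanish on the orbits of the points form an invariant subspace of codimension at most $4n$. Take an orthonormal basis $(v_i)$ of this subspace, and let $\varphi=\sum_iv_i^2/\dim V_r$. This function does not depend on the basis, so it is invariant. It is at most $1$ by Eq.~\ref{eq:diag}, and its mean is the relative dimension of the subspace.
\end{proof}

\begin{lemma}\label{lem:test}
There are $c_0,C_0>0$ such that for every integer $r\ge2$ there is a linear map $\sigma\mapsto g_\sigma$, from $U_{3r}$ to smooth functions supported in the open unit ball of $\R^d$, with the following properties.
\begin{enumerate}
\item The function $g_\sigma$ is orthogonal to all affine functions. For a unit vector $\bw$, it is orthogonal to $[\bw\cdot\bx-t]_+$ whenever $|t|\ge1$ or $\sigma(\bw,t)=0$.
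\item We have $\|g_\sigma\|\le C_0\|\sigma\|$ and $\|\nabla g_\sigma\|\le C_0r\|\sigma\|$.
\item The space $U_r$ contains at least $c_0r^d$ orthonormal functions $\sigma$ with $\|g_\sigma\|\ge c_0$.
\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:test} below, and first deduce the theorem. Let
\[
H=\lceil L^\beta\rceil,\qquad M=H^{k-2},\qquad m=L/M,\qquad r=\lfloor c_0m/(2C_0)\rfloor~.
\]
Since $1-(k-2)\beta=\beta/d$, both $m^d$ and $r^d$ are $\Theta(L^\beta)$. Split $[0,1]^d$ into cubes $Q$ of side $1/M$, with centers $\bx_Q$. The function
\[
g_{\sigma,Q}(\bx)=(2M)^dg_\sigma\big(2M(\bx-\bx_Q)\big)
\]
is supported in $Q$, and has norm $(2M)^{d/2}\|g_\sigma\|$.

\textbf{The property.}
For $f\in\cT_L$, let $\nu_Q\in U_{3r}$ and $\bar\nu_Q\in U_r$ represent the functional $\sigma\mapsto\langle f,g_{\sigma,Q}\rangle$ on $U_{3r}$ and on $U_r$, respectively. With $Q$ and $p$ uniform, let
\[
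a(f)=\E_{Q,p}\,\bar\nu_Q(p)^2,\qquad b(f)=\E_{Q,p}\left(\nu_Q(p)^4+\bar\nu_Q(p)^4\right)~.
\]
Note that $a(f)^2\le b(f)$.

We estimate these quantities for $f=Z_L$. A smooth periodic $g$ satisfies $\|g-\Pi g\|\le\|\nabla g\|/(\pi L)$. Hence Eq.~\ref{eq:white} gives
\begin{equation}\label{eq:var}
(2/m)^d\left(\|g_\sigma\|^2-m^{-2}\|\nabla g_\sigma\|^2\right)\le\E\langle Z_L,g_{\sigma,Q}\rangle^2\le(2/m)^d\|g_\sigma\|^2~.
\end{equation}
For the functions in item 3 of Lemma~\ref{lem:test}, the left side is at least $(2/m)^dc_0^2/2$. By Bessel's inequality, $\E\,a(Z_L)=\Omega(1)$.

Next, $\nu_Q(p)=\langle Z_L,g_{\sigma,Q}\rangle$, where $\sigma$ is the reproducing kernel of $U_{3r}$ at $p$. By Eq.~\ref{eq:diag}, $\|\sigma\|^2\le\dim V_{3r}$. So by Eq.~\ref{eq:var}, $\nu_Q(p)$ is a centered Gaussian of variance $O(1)$. The same holds for $\bar\nu_Q(p)$, and therefore $\E\,b(Z_L)=O(1)$. By the Paley--Zygmund and Markov inequalities, there are constants $a_0,b_0>0$ such that with probability $\Omega(1)$, both $a(Z_L)\ge2a_0$ and $b(Z_L)\le b_0/2$.

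Both $a$ and $b$ are polynomials of degree at most $4$ in the table entries, with $\poly(L)$-bounded coefficients. Consider the circuit that rejects if some rounded entry exceeds $L$ in absolute value, and otherwise evaluates $a$ and $b$ to within $o(1)$. It accepts if the estimates are at least $\frac32a_0$ and at most $\frac34b_0$, respectively. This requires size $\poly(L)$ and $O(\log L)$ bits of precision. The accepted functions form a natural property $\cP_L$, and each of them satisfies $a(f)\ge a_0$ and $b(f)\le b_0$.

\textbf{The lower bound.}
Let $f\in\cP_L$, and let $N$ have width $n\le cL^\beta$. On the exceptional cubes of Lemma~\ref{lem:cells}, set $\varphi_Q=0$. On any other cube, write $\bx'=2M(\bx-\bx_Q)$. There $N$ is an affine function plus a linear combination of at most $n$ functions $[\bw_i\cdot\bx'-t_i]_+$, with unit vectors $\bw_i$. Let $\varphi_Q$ be given by Lemma~\ref{lem:vanish} for the points $(\bw_i,\arccos t_i)$ with $|t_i|<1$. Then
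\[
\E_{Q,p}(1-\varphi_Q(p))\le\frac{(k-2)dn}{H}+\frac{4n}{\dim V_r}=O(c)~.
\]
Let $\sigma_Q=\varphi_Q\bar\nu_Q\in U_{3r}$ and $g=\E_Q\,g_{\sigma_Q,Q}$. By item 1 of Lemma~\ref{lem:test}, $\langle N,g\rangle=0$. Since the supports are disjoint, item 2 gives $\|g\|^2\le2^dC_0^2a(f)\le2^dC_0^2\sqrt{b_0}$. Finally, $\bar\nu_Q$ is the projection of $\nu_Q$ onto $U_r$, so by Cauchy--Schwarz,
\[
\langle f,g\rangle=\E_{Q,p}\,\nu_Q\bar\nu_Q\varphi_Q=a(f)-\E_{Q,p}\,\nu_Q\bar\nu_Q(1-\varphi_Q)\ge a_0-O(\sqrt{b_0c})\ge a_0/2
\]
if $c$ is small enough. Hence $\|N-f\|\ge\langle f,g\rangle/\|g\|=\Omega(1)$, which proves the theorem.

\subsubsection{Proof of Lemma~\ref{lem:test}}

We use the Helgason--Ludwig range theorem \citep[Section II.4]{natterer}, which states the following. Let $\Psi$ be a smooth function on $\mathbb S^{d-1}\times\R$ that vanishes for $|t|\ge t_0$ and satisfies $\Psi(-\bw,-t)=\Psi(\bw,t)$. Suppose that for each $j\ge0$, the moment $\int\Psi(\bw,t)t^jdt$ agrees on the sphere with a homogeneous polynomial of degree $j$. Then there is a smooth function $h$, vanishing for $\|\bx\|\ge t_0$, whose integral over each hyperplane $\bw\cdot\bx=t$ is $\Psi(\bw,t)$. For $d=1$ this is trivial.

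\textbf{Construction.}
Fix a smooth even function $\chi_0:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-\frac58,\frac58]$. Let $A\ge24\pi$ be a constant, chosen below. With independent uniform signs $\xi_i$, define
\[
\chi(t)=\E\,\chi_0\Big(t-\frac{\pi}{2Ar}\sum_{i=1}^{6r}\xi_i\Big),\qquad G(t)=\chi(t)\cos(Art)~.
\]
The shift is at most $\frac18$. Thus $\chi$ is even, equals $1$ on $[-\frac38,\frac38]$, and is supported in $[-\frac34,\frac34]$. Its derivatives obey the same uniform bounds as those of $\chi_0$. Its Fourier transform $\hat\chi_0(\omega)\cos^{6r}(\frac{\pi\omega}{2Ar})$ vanishes to order at least $6r$ at $\omega=\pm Ar$. Hence $G$ is orthogonal to every polynomial of degree less than $6r$.

For $\sigma\in U_{3r}$, let $\Psi(\bw,t)=G(t)\sigma(\bw,t)$. Its $j$-th moment is zero for $j<3r$. For $j\ge3r$, the moment is a polynomial in $\bw$ of degree at most $j$ and of the same parity as $j$. Multiplying its terms by powers of $\|\bw\|^2$ makes it homogeneous of degree $j$. The range theorem therefore gives a function $h$, which is unique since the Radon transform is injective. We set
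\[
g_\sigma=r^{-(d+3)/2}\Delta h~.
\]
The distributional Laplacian of $[\bw\cdot\bx-t]_+$ is the surface measure on its hyperplane. So the inner product of this function with $\Delta h$ is $\Psi(\bw,t)$, and item 1 follows.

\textbf{Norm estimates.}
Let $\hat\Psi$ be the unitary Fourier transform of $\Psi$ in $t$. By the Fourier slice theorem and Plancherel's theorem in polar coordinates, for $s\in\{0,1\}$,
\begin{equation}\label{eq:slice}
\|\nabla^sg_\sigma\|^2=c_d\,r^{2s}\,\E_\bw\int|\hat\Psi(\bw,\omega)|^2\,|\omega/r|^{d+3+2s}d\omega~,
\end{equation}
where $c_d>0$ is a constant. Differentiation in $\theta$ multiplies the norm of an element of $V_{3r}$ by at most $3r$, and $\theta=\arccos t$ is smooth on $[-\frac34,\frac34]$. By the chain and product rules,
\[
\E_\bw\int|\partial_t^j\Psi|^2dt=O(r^{2j}\|\sigma\|^2)\qquad\text{for }0\le j\le d+5~.
\]
Since $|\omega/r|^{d+3+2s}\le1+|\omega/r|^{2(d+5)}$, item 2 follows.

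For item 3, take $\sigma=\sqrt2\,Y(\bw)\cos(2j\theta)$. Here $1\le j\le r/2$, and $Y$ runs over an orthonormal basis of the even polynomials of degree at most $r$ on the sphere. These are $\Omega(r^d)$ orthonormal elements of $U_r$. We have
\[
\Psi(\bw,t)=\sqrt2\,Y(\bw)\psi(t)\cos(Art),\qquad\text{where }\psi(t)=\chi(t)\cos(2j\arccos t)~.
\]
There are $c_1,C_1>0$, independent of $A$, $j$ and $r$, such that $\|\psi\|\ge c_1$ and $\|\psi'\|\le C_1r$. Choose $A\ge8C_1/c_1$. Then the part of $\hat\psi$ outside $[-Ar/2,Ar/2]$ has norm at most $c_1/4$. The transform of $\psi(t)\cos(Art)$ is $\frac12(\hat\psi(\omega-Ar)+\hat\psi(\omega+Ar))$, so its restriction to $\omega\ge Ar/2$ has norm at least $c_1/4$. Eq.~\ref{eq:slice} now gives $\|g_\sigma\|=\Omega(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

For an integer $M\geq1$, we again split $[0,1)^d$ into cubes $Q$ of side $1/M$ and write $m=L/M$. The \emph{local coordinate} of $\bx$ is $\bz=m\{M\bx\}\in[0,m)^d$. Given functions $\psi_1,\dots,\psi_n$ of $\bz$ and an array of signs $\xi=(\xi_{Q,l})$, define
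\[
Y_\xi(\bx)=\sum_{l=1}^n\xi_{Q,l}\,\psi_l(\bz)\qquad\text{for }\bx\in Q~.
\]
The first lemma shows that the random function is close to a function of this form.

\begin{lemma}\label{lem:bands}
For every $\gamma>0$ there are a smooth compactly supported $\kappa:\R\to\R$ and a constant $C$, such that whenever $m\ge C$ there are $n\le Cm^d$ functions $\psi_l(\bz)=a_l\kappa(\bv_l\cdot\bz-t_l)$ with the following properties.
\begin{enumerate}
\item We have $\|\bv_l\|_\infty=\frac12$, $|t_l|\le Cm$, $\sum_la_l^2\le Cm$, and $\sum_l\psi_l(\bz)^2\le C$ on $[0,m)^d$.
\item A uniformly random array $\xi$ can be coupled with $Z_L$ so that $\E\|Y_\xi-Z_L\|^2\le\gamma^2$.
\item For every $\lambda\ge\log_2L$, a randomized circuit of size $2^{O(\lambda)}$ samples the $\lambda$-rounded table of $Z_L$ given $\xi$. The resulting joint law is correct up to $o(1)$ in total variation.
\end{enumerate}
\end{lemma}

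The second lemma supplies pseudorandom signs. Let $\sq(t)=(-1)^{\lfloor2t\rfloor}$. From here on, $\poly(\tau)$ denotes a polynomial whose degree depends only on $\alpha$.

\begin{lemma}\label{lem:prf}
Suppose that Assumption~\ref{ass:ntru} holds. Let $D,b\ge2$ be integers such that $\tau=Db$ is large enough. There is a random function $T:\{0,\dots,b-1\}^D\to\R$ with the following properties.
\begin{enumerate}
\item The array $(\sq(T(\by)))_\by$ is $\tau$-indistinguishable from independent uniform signs.
\item Every outcome has the form $T(\by)=\sum_{\bth\in\Theta}c_{\bth}e(\bth\cdot\by)$, where $\Theta\subset[0,1)^D$, and both $|\Theta|$ and $\sum|c_{\bth}|$ are at most $\poly(\tau)$.
\item For each $\by$, the law of $T(\by)\bmod1$ is a mixture of uniform distributions on finite subgroups of $\R/\Z$ of order at least $2^{6\tau}$.
\end{enumerate}
\end{lemma}

Let $p_0$ and $\lambda$ be the parameters of $\cP$. For a large constant integer $r$, let
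\[
b=\lceil L^{\beta/r}\rceil,\qquad H=b^r,\qquad M=H^{k-2},\qquad D=dr(k-2)+r+1,\qquad\tau=Db~.
\]
Both $H$ and $m^d$ are $\Theta(L^\beta)$. Apply Lemma~\ref{lem:bands} with $\gamma^2=p_0\epsilon^2/64$. For large $L$ we have $n<b^{r+1}$. So a pair $(Q,l)$ is encoded by a vector $\by(Q,l)$ of $D$ digits in base $b$, namely, the digits of $l$ and of the coordinates of $\lfloor M\bx\rfloor$ for $\bx\in Q$. Take $T$ from Lemma~\ref{lem:prf} and independent uniform signs $\xi'_1,\dots,\xi'_n$, and put
\[
\xi^*_{Q,l}=\xi'_l\,\sq\big(T(\by(Q,l))\big)~.
\]

\begin{lemma}\label{lem:network}
For every $\gamma'>0$ and all large $L$, there is a network $N$, depending on $T$ and $\xi'$, of depth $k$, width $L^\beta\poly(\tau)$ and $\poly(L)$-bounded weights, such that $\E\|N-Y_{\xi^*}\|^2\le\gamma'$.
\end{lemma}

We deduce the theorem from these lemmas. Consider the following test on an array $\xi$. It samples a rounded table as in Lemma~\ref{lem:bands}. Let $f\in\cT_L$ be the function with this table. The test estimates $\|Y_\xi-f\|$ to within $o(1)$, and accepts if the estimate is at most $\epsilon/3$ and $f\in\cP_L$. The squared distance is a quadratic form in $\xi$ and the table, with $\poly(L)$-bounded coefficients. So the test has size $2^{O(\lambda)}=2^{o(\tau)}$.

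By Markov's inequality, a uniform array is accepted with probability at least
\[
p_0-16\gamma^2/\epsilon^2-o(1)=\tfrac34p_0-o(1)~.
\]
By Lemma~\ref{lem:prf}, the same holds for $\xi^*$. Thus, with probability at least $p_0/2$, the function $Y_{\xi^*}$ is within $\epsilon/2$ of some $f\in\cP_L$. Lemma~\ref{lem:network} with $\gamma'=p_0\epsilon^2/16$ gives $\|N-Y_{\xi^*}\|\le\epsilon/2$ with probability at least $1-p_0/4$. Some outcome satisfies both conditions, and then $\|N-f\|\le\epsilon$. Since $\tau=O(L^{\beta/r})$, the width is at most $L^{\beta+\eta}$ if $r$ is large enough. This proves the theorem.

\subsubsection{Proof of Lemma~\ref{lem:bands}}

It suffices to obtain the error $9\gamma$ in place of $\gamma$, for $\gamma\le1/7$. Rescale the domain to $[0,L)^d$, keeping the uniform probability measure, so that the cubes have side $m$. The \emph{distance} between two random functions is the infimum of $(\E\|A-A'\|^2)^{1/2}$ over all their couplings $(A,A')$. This is the Wasserstein metric, so the triangle inequality applies.

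\textbf{Step 1: independent cubes.}
The rescaled $Z_L$ has the law of white noise on the torus $(\R/L\Z)^d$, convolved with
\[
s_L(\bz)=\prod_i\frac{\sin(\pi z_i)}{L\sin(\pi z_i/L)}~.
\]
Let $S$ be white noise on $\R^d$, convolved with $s(\bz)=\prod_i\frac{\sin(\pi z_i)}{\pi z_i}$. Both kernels have unit norm with respect to Lebesgue measure, and $s_L\to s$ uniformly on compact sets. Hence there is a constant $R$ such that the restriction $s'$ of $s$ to $[-R,R]^d$ is within $\gamma$ of both kernels in $L_2$, for all large $L$.

Replace $s_L$ by $s'$, and set the function to zero within distance $R$ of the faces of the cubes. This moves $Z_L$ by at most $\gamma+\sqrt{2dR/m}\le2\gamma$. The values in a cube now depend only on the noise in that cube. We obtain the same law if we place an independent copy of $S$ in each cube and apply the same modifications. So $Z_L$ is within distance $4\gamma$ of these independent copies. The next two steps are applied to each copy separately, on $[0,m)^d$.

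\textbf{Step 2: ridges.}
With independent white noises $W_1,W_2$, we can represent $S$ as
\[
S(\bz)=\int_{[-1/2,1/2]^d}\cos(2\pi\bom\cdot\bz)\,dW_1(\bom)+\sin(2\pi\bom\cdot\bz)\,dW_2(\bom)~.
\]
Cut the $d$ faces $\omega_i=\frac12$ of the frequency cube into $O(m^{d-1})$ pieces $B$ of diameter at most $\gamma/(2\pi m\sqrt d)$, and pick $\bv_B\in B$. The double cones $\{\rho\bv:\bv\in B,|\rho|\le1\}$ partition the frequency cube up to a null set. Let $\mu_B$ be their volumes.

In the cone of $B$, replace each frequency $\rho\bv$ in the integrand by $\rho\bv_B$. Every phase changes by at most $\gamma$, so this moves $S$ by at most $\gamma$. The result is
\[
\sum_B\sqrt{\mu_B}\,X_B(\bv_B\cdot\bz)~,
\]
where the $X_B$ are independent copies of the stationary Gaussian process $X$ on $\R$ with spectral density $\frac d2|\rho|^{d-1}$ on $[-1,1]$.

\textbf{Step 3: finitely many coefficients.}
The process $X$ is white noise convolved with a real function $\kappa_0$ of unit norm. Choose a smooth compactly supported $\kappa$ with $\|\kappa-\kappa_0\|\le\gamma$. Then choose a constant $h>0$ such that for all $t$,
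\[
\sum_{j\in\Z}\int_{jh}^{(j+1)h}\big(\kappa(t-u)-\kappa(t-jh)\big)^2du\le\gamma^2~.
\]
At each $t$, the value $X(t)$ is within $2\gamma$ in root mean square of $\sum_j\sqrt h\,g_j\kappa(t-jh)$. Here the $g_j$ are the normalized increments of the noise, which are independent standard Gaussians. The errors for different $B$ are independent and centered, and $\sum_B\mu_B=1$. So this substitution costs at most $2\gamma$.

Only indices with $|j|=O(m)$ contribute on $[0,m)^d$. We are left with $O(m^d)$ functions $\sqrt{\mu_Bh}\,\kappa(\bv_B\cdot\bz-jh)$, and they satisfy item 1. Altogether, $Z_L$ can be coupled with a standard Gaussian array $g=(g_{Q,l})$ so that $\E\|Y_g-Z_L\|^2\le(7\gamma)^2$.

This expectation depends only on the joint covariance matrix of $g$ and the table of $Z_L$. We may therefore take them to be jointly Gaussian. The table then equals $A_1g+A_2g'$, where $g'$ is an independent standard Gaussian vector of dimension $L^d$, and the entries of the matrices $A_1,A_2$ lie in $[-1,1]$.

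\textbf{Step 4: signs.}
The central limit theorem holds in the Wasserstein metric. So for some constant $j_0$, a standard Gaussian can be coupled with $j_0$ independent uniform signs whose normalized sum is within $\gamma$ of it in root mean square. Use this coupling independently for every $g_{Q,l}$, and replace each $\psi_l$ by $j_0$ copies of $\psi_l/\sqrt{j_0}$. This preserves item 1. The errors are independent and centered, so the cost is at most $\gamma(\E\|Y_g\|^2)^{1/2}\le2\gamma$. This proves item 2.

Given the signs, the $O(L^d)$ coordinates of $g$ and $g'$ are independent, and each has one of finitely many fixed laws. For any constant $C'$, lookup tables of size $2^{O(\lambda)}$ sample them to precision $2^{-C'\lambda}$, with total variation error $o(1)$. We can then compute $A_1g+A_2g'$ to within $2^{-\lambda}L^{-2d}$ in each entry. The entries are standard Gaussians, so with probability $1-o(1)$ all of them are rounded correctly. This proves item 3. \qed

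\subsubsection{Proof of Lemma~\ref{lem:prf}}

Let $K$ be the least power of two with $K^\alpha\ge\tau^3$. By Linnik's theorem \citep{linnik}, the least prime in a reduced residue class is at most a fixed polynomial in the modulus. Applying it to the classes $1+2Kj$ modulo $2K^2$, for $0\le j<K$, gives $K$ distinct primes $p\equiv1\pmod{2K}$ of size $\poly(\tau)$. Let $q\ge2^K$ be their product.

Let $u=h/(2q)$, where $h\in\cR$ has independent uniform coefficients in $\{0,\dots,2q-1\}$. For $i\le D$, let $s_i=1+2\sigma_i$, where $\sigma_i\in\cR$ has independent uniform coefficients in $\{0,\dots,2^{5\tau}-1\}$. Write $\bs^\by=\prod_is_i^{y_i}$, and let $\ct(\cdot)$ denote the constant coefficient. We will define $T$ so that
\[
T(\by)\equiv\ct(u\bs^\by)\pmod1~.
\]

\textbf{Proof of item 2.}
By partial fractions, there are integers $a_p$ with $\frac1{2q}\equiv\sum_{p\mid2q}a_p/p\pmod1$. Since $\bs^\by\equiv1\pmod2$, the prime $2$ contributes a constant to $\ct(u\bs^\by)$ modulo $1$. For $p\mid q$, the polynomial $X^K+1$ has $K$ distinct roots $\zeta\in\F_p$, and $\ct(v)\equiv K^{-1}\sum_\zeta v(\zeta)\pmod p$ for all $v\in\cR$. So for suitable $c_{p,\zeta}\in\F_p$ and $T_0\in\{0,\frac12\}$ we can take
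\[
T(\by)=T_0+\sum_{p\mid q}\sum_\zeta\frac1p\Big(c_{p,\zeta}\prod_is_i(\zeta)^{y_i}\bmod p\Big)~.
\]
Fix one of these $K^2$ terms, and a generator of $\F_p^*$. Let $\ell_i\in[0,p-1)$ be the discrete logarithm of $s_i(\zeta)$, or $\ell_i=\tau p$ if $s_i(\zeta)=0$. The product is zero if $\sum_i\ell_iy_i\ge\tau p$, and otherwise it is the generator raised to this sum. Thus the term is a $[0,1)$-valued function of the integer $\sum_i\ell_iy_i\in[0,\tau^2p)$. Its discrete Fourier expansion modulo $\tau^2p$ consists of $\tau^2p$ characters of $\by$, with coefficients of modulus at most $1$.

\textbf{Proof of item 3.}
Fix $\bs$. The element $\bs^\by$ is nonzero, and $\|\bs^\by\|_1\le2^{6\tau^2}$. As $h$ varies, $\ct(h\bs^\by)\bmod2q$ is uniform on the subgroup generated by the coefficients of $\bs^\by$. This subgroup has order at least $2q/2^{6\tau^2}\ge2^{6\tau}$.

\textbf{Proof of item 1.}
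Let $F_{u,\bs}$ be the array of bits $\lfloor2\ct(u\bs^\by)\rfloor\bmod2$. It has $b^D\le2^\tau$ entries. For $\bv=(v_1,\dots,v_D)\in\cR^D$ with coefficients in $\{0,1\}$, let $F^\bv$ be the random array obtained by using $v_i+2\sigma_i$ in place of $s_i$. Our array is $F=F^{(1,\dots,1)}$. We first prove the following claim.
\begin{quote}
($*$) For every $\bv$, circuits of size $2^{2\tau}$ distinguish $F$ from $F^\bv$ with advantage at most $5\cdot2^{-4\tau}$.
\end{quote}

Given $h_0\in\cR$ with coefficients in $[0,q_0)$, let $h=\lfloor(2qh_0+h_1)/q_0\rfloor$, where $h_1$ has independent uniform coefficients in $\{0,\dots,2q-1\}$. If $h_0$ is uniform, then $h$ has the uniform law used above. In any case, each coefficient of $h/(2q)-h_0/q_0$ is at most $2^{-\tau^3}$ in absolute value.

Let $u^*=h/(2q)$ be obtained in this way from $h_0=\nng/\nf\bmod q_0$. By Assumption~\ref{ass:ntru}, circuits of size $2^{O(\tau)}$ distinguish $u^*$ from $u$ with advantage at most $2^{-4\tau}$. Such circuits can compute the whole array from $u$ and $\bs$. Moreover, $\nf u^*$ is congruent modulo $\cR$ to $\nng/q_0+\nf(u^*-h_0/q_0)$, which has $\ell_1$ norm at most $\poly(\tau)2^{-\tau^3}$.

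Since $\nf$ is invertible modulo $2$, there are $t_i\in\cR$, with coefficients in $\{0,1\}$, such that $1+\nf t_i\equiv v_i\pmod2$. Let $s_i'=s_i+\nf t_i$. We make two observations.
\begin{itemize}
\item We have $s_i'=v_i+2(\sigma_i+w_i)$, where $w_i\in\cR$ is determined by $\nf$ and $\|w_i\|_1\le\poly(\tau)$. So conditioned on $\nf$ and $u^*$, the law of $\bs'$ is within $\poly(\tau)2^{-5\tau}\le2^{-4\tau}$ of that of $(v_i+2\sigma_i)_i$ in total variation.
\item All the $s_i$ and $s'_i$ have $\ell_1$ norm at most $2^{6\tau}$. Replacing one factor at a time shows that $(\bs')^\by-\bs^\by=\nf w$, for some $w\in\cR$ with $\|w\|_1\le\tau K2^{6\tau^2}$. Hence $\ct(u^*(\bs')^\by)$ and $\ct(u^*\bs^\by)$ differ by at most $2^{-6\tau}$ modulo $1$.
\end{itemize}
By the second observation, $F_{u^*,\bs}=F_{u^*,\bs'}$ unless some $\ct(u^*\bs^\by)$ is within $2^{-6\tau}$ of $\frac12\Z$. With $u$ in place of $u^*$, item 3 bounds the probability of this event by $2^\tau\cdot6\cdot2^{-6\tau}\le2^{-4\tau}$. The event can be checked by a circuit of size $2^{O(\tau)}$ without knowing $\nf$, so for $u^*$ its probability is at most $2\cdot2^{-4\tau}$. Passing along the sequence
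\[
F,\qquad F_{u^*,\bs},\qquad F_{u^*,\bs'},\qquad F_{u^*,(v_i+2\sigma_i)_i},\qquad F^\bv
\]
and adding the errors proves ($*$).

For $c\in\cR$, let $E_{c,\bv}$ be the array $\by\mapsto\ct(c\bv^\by)\bmod2$. The shift $u\mapsto u+c/2$ preserves the law of $u$ modulo $\cR$, and adds $E_{c,\bv}$ to $F^\bv$. Thus $F^\bv$ and $F^\bv+E_{c,\bv}$ have the same law. Apply ($*$) twice. For any fixed array $E$, it follows that circuits of size $2^\tau$ distinguish $F+E$ from $F+E+E_{c,\bv}$ with advantage at most $10\cdot2^{-4\tau}$.

The arrays $E_{c,\bv}$ span all arrays over $\F_2$. Otherwise, there would be a nonzero polynomial $P$ over $\F_2$, in $D$ variables and of degree less than $b$ in each, with $\ct(cP(\bv))\equiv0\pmod2$ for all $c$ and $\bv$. Taking for $c$ the powers of $X$ shows that $P$ vanishes on $(\cR/2\cR)^D$. However, over the domain $\F_2[X]$, the polynomial $P$ is nonzero at some point of the grid $\{1,X,\dots,X^{b-1}\}^D$. Its value there has degree less than $Db^2<K$, so it remains nonzero modulo $X^K+1$. This is a contradiction.

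Every array $E$ is therefore a sum of at most $2^\tau$ arrays $E_{c,\bv}$. Adding them one at a time, we see that circuits of size $2^\tau$ distinguish $F$ from $F+E$ with advantage at most $10\cdot2^{-3\tau}\le2^{-\tau}$. Averaging over a uniform $E$ proves item 1. \qed

\subsubsection{Proof of Lemma~\ref{lem:network}}

We start with the building block of the last hidden layer. Its error must be small in $L_2$ over the whole line, since each ridge occupies only a thin slab of its cube.

\begin{lemma}\label{lem:packet}
Fix a smooth compactly supported $\kappa$, a real trigonometric polynomial $\Gamma$ of period $1$, and $\delta>0$. For every $J\ge1$ there are a depth-$2$ network $\Phi:\R^2\to\R$, with width and weights $O(J^6)$, and a function $\mathcal E$ with $\int_\R\mathcal E^2\le\delta$, such that
\[
|\Phi(t,s)-\Gamma(t)\kappa(s)|\le\mathcal E(s)\qquad\text{for all }|t|\le J\text{ and }s\in\R~.
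\]
Moreover, $|\Phi|=O(1)$ on $\R^2$.
\end{lemma}
\begin{proof}
Let $R$ be a large even integer. Let $W$ be the trapezoid that equals $1$ on $[-R/4,R/4]$ and vanishes outside $[-R/2,R/2]$, so that $\kappa=\kappa W$. On $[-R/2,R/2]$, expand
\[
\kappa(s)=\sum_{\omega\in\Z/R}c_\omega e(\omega s),\qquad|c_\omega|=O\Big(\frac1{R(1+\omega^2)}\Big)~,
\]
where $\Z/R$ denotes the multiples of $1/R$. Let $\tilde\kappa$ consist of the terms with $\omega_0\le|\omega|\le1/\omega_0$. By Parseval's identity, $\|\kappa-\tilde\kappa W\|^2=O(\omega_0+1/R)$. Fix a constant $\omega_0$ such that $\|\Gamma\|_\infty^2\|\kappa-\tilde\kappa W\|^2\le\delta/4$ for all large $R$.

Write $\Gamma(t)=\sum_j\Gamma_je(jt)$, and let $u_{j,\omega}=s+jt/\omega$. Summing over the retained frequencies, we have $\Gamma(t)\tilde\kappa(s)=\sum_{j,\omega}\Gamma_jc_\omega e(\omega u_{j,\omega})$. Consider
\[
\operatorname{Re}\sum_{j,\omega}\Gamma_jc_\omega\,e(\omega u_{j,\omega})W(u_{j,\omega})~.
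\]
Here $\sum|\Gamma_jc_\omega|=O(1)$ and $|u_{j,\omega}-s|=O(J)$. So this expression differs from $\Gamma(t)\tilde\kappa(s)W(s)$ by $O(J/R)$, and both vanish for $|s|>R$ when $R/J$ is large.

Each of the $O(R)$ terms is a function of one linear form in $(t,s)$. Interpolate it piecewise linearly on $[-R/2,R/2]$ with mesh $1/R$, using $O(R^2)$ neurons. This preserves its support, and adds an error $O(1/R)$ in total. The resulting network is $\Phi$. We may take
\[
\mathcal E=\|\Gamma\|_\infty|\kappa-\tilde\kappa W|+O(J/R)\mathbf 1_{[-R,R]}~,
\]
and then $\int\mathcal E^2\le\delta/2+O(J^2/R)$. It remains to choose $R=\Theta(J^2)$ large enough.
\end{proof}

We now construct $N$. Write $T_l(\bx)=T(\by(Q,l))$ for $\bx\in Q$.

\textbf{Layers $1,\dots,k-3$: the leading digits.}
Let $\bx^{(0)}=\bx$ and $\bx^{(j)}=\{H\bx^{(j-1)}\}$. Each of these vectors is uniform on $[0,1)^d$. Layer $j$ computes the indicators of $Hx_i^{(j-1)}\ge v$, for $i\le d$ and $1\le v<H$, each by a ramp made of two neurons. It also copies $\bx^{(j-1)}$ and the digits found earlier, all of which are nonnegative. The base-$b$ digits of $\lfloor H\bx^{(j-1)}\rfloor$ and the vector $\bx^{(j)}$ are linear in these outputs. We include the same $O(H)$ neurons in layer $k-2$, so that the local coordinate $\bz=m\bx^{(k-2)}$ is available to layer $k-1$.

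If the ramps have width $\delta_0$, then all these values are exact outside a set of measure at most $kd\delta_0$. We first analyze the network as if they were exact everywhere.

\textbf{Layer $k-2$: the phases.}
This layer receives the leading digits $\by'$ and the vector $\brho=H\bx^{(k-3)}$, which is uniform on $[0,H)^d$. The remaining digits of $Q$ are
\[
\lfloor\rho_i/b^j\rfloor-b\lfloor\rho_i/b^{j+1}\rfloor\qquad(i\le d,\ 0\le j<r)~,
\]
where $\lfloor\rho_i/b^r\rfloor=0$. Hence for $\bth\in\Theta$, the character $e(\bth\cdot\by(Q,l))$ is a factor of modulus $1$ that depends only on $l$, times a function
\begin{equation}\label{eq:char}
e(\bth'\cdot\by')\prod_{i\le d}\prod_{0\le j<r}e\big(\vartheta_{ij}\lfloor\rho_i/b^j\rfloor\big)
\end{equation}
that does not depend on $l$. Here the $\vartheta_{ij}$ and the entries of $\bth'$ lie in $[0,1)$.

We have $e(\vartheta\lfloor t\rfloor)=e(\vartheta t)e(-\vartheta\{t\})$, and the $j$-th Fourier coefficient of the periodic factor is $O(1/(1+|j|))$. Truncating its series to $|j|\le P$ leaves coefficients of $\ell_1$ norm $O(\log P)$, and an $L_2$ error $O(P^{-1/2})$. We do this in each of the $dr$ factors of Eq.~\ref{eq:char}, noting that $\{\rho_i/b^j\}$ is uniform. The result is a combination of exponentials of linear forms in $(\by',\brho)$. Its coefficients have $\ell_1$ norm at most $A=O(\log P)^{dr}$, and its $L_2$ error is $O(A/\sqrt P)$.

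Next we use Maurey's sampling argument (see \citealp{barron}). Draw $P$ terms independently, with probabilities proportional to the moduli of their coefficients. Their rescaled average is unbiased, and has variance at most $A^2/P$ at every point. So some combination of $P$ terms has the same bounds on the $\ell_1$ norm and on the error.

Each of these linear forms ranges over an interval of length $O(PH)$. Interpolate the real and imaginary parts of $e(\cdot)$ on that interval with mesh $1/P$. In this way $O(P^3H)$ neurons approximate the function in Eq.~\ref{eq:char}, with $L_2$ error $O(A/\sqrt P)$ and with values of size $O(A)$.

We do this for every $\bth\in\Theta$, with a sufficiently large $P=\poly(\tau)$. Since $d$ and $r$ are constants, $A\le\tau$ for large $L$. The layer therefore has $H\poly(\tau)$ neurons, which are shared by all $l$. By item 2 of Lemma~\ref{lem:prf}, linear combinations of their outputs give real functions $\tilde T_l$ with
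\[
|\tilde T_l(\bx)|\le J=\poly(\tau),\qquad|\tilde T_l(\bx)-T_l(\bx)|\le\Delta(\bx)~.
\]
Here $\Delta$ is the sum of the absolute errors of the characters, weighted by $|c_{\bth}|$. It does not depend on $l$, and $\|\Delta\|=o(1)$ uniformly over the outcomes of $T$.

\textbf{Layer $k-1$: the ridges.}
Let $\delta>0$ be a small constant. Choose a real trigonometric polynomial $\Gamma$ with $\int_0^1(\Gamma-\sq)^2\le\delta$, and take $\Phi$ and $\mathcal E$ from Lemma~\ref{lem:packet}. Writing $s_l=\bv_l\cdot\bz-t_l$, define
\[
N(\bx)=\sum_{l=1}^n\xi_l'\,a_l\,\Phi\big(\tilde T_l(\bx),s_l\big)~.
\]
The last hidden layer has $O(nJ^6)=L^\beta\poly(\tau)$ neurons, and the depth of $N$ is $k$.

The signs $\xi'_l$ are independent of $T$, and they enter only through the output weights. Averaging over them removes all cross terms, so
\begin{align*}
\E\|N-Y_{\xi^*}\|^2
&=\E_{T,\bx}\sum_la_l^2\Big(\Phi(\tilde T_l,s_l)-\sq(T_l)\kappa(s_l)\Big)^2\\
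&\le3\,\E_{T,\bx}\sum_l\Big(a_l^2\,\mathcal E(s_l)^2+\psi_l(\bz)^2\|\Gamma'\|_\infty^2\Delta(\bx)^2+\psi_l(\bz)^2\big(\Gamma(T_l)-\sq(T_l)\big)^2\Big)~.
\end{align*}
We bound the three sums using item 1 of Lemma~\ref{lem:bands}. Integrating along a coordinate in which $\bv_l$ has absolute value $\frac12$ gives $\E_\bx\,\mathcal E(s_l)^2\le2\delta/m$, so the first sum contributes at most $2C\delta$. The second contributes $o(1)$. For the third, item 3 of Lemma~\ref{lem:prf} shows that $\E_T(\Gamma(T_l)-\sq(T_l))^2$ is an average of Riemann sums of mesh $o(1)$. It is thus at most $\delta+o(1)$, for every $\bx$ and $l$. The total is at most $9C\delta+o(1)$. Since $C$ does not depend on $\delta$, we can make this less than $\gamma'/2$.

It remains to account for the ramps. Since $\Phi$ is bounded, both $N$ and $Y_{\xi^*}$ are bounded everywhere by a polynomial in $L$ that does not depend on $\delta_0$. A suitable $\delta_0=1/\poly(L)$ therefore makes the contribution of the exceptional set $o(1)$. With this choice, all weights are $\poly(L)$-bounded. \qed

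\end{document}
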